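# On the Power Laws between Shortest Path Problems and Maximum Variance Unfolding

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Variance Unfolding (MVU) turns into the shortest path problem when only triples of points are required to be Euclidean. We ask what it computes when every $k$ points are required to be Euclidean, for a fixed $k\ge4$. The answer is governed by the exponent
$$p_k=\log_2\frac{2(k-1)}{k-2}.$$
On $N$-vertex expanders of logarithmic girth, where MVU has bounded value, the relaxation has value of exact order $(\log N)^{p_k}$. Consequently, a metric space in which every $k$ points are Euclidean may require Euclidean distortion of order $(\log N)^{p_k/2}$. Earlier lower bounds did not exceed order $\sqrt{\log N}$. We prove matching upper bounds for all such spaces after their distances are raised to any power below $1/p_k$.

## 1 Introduction

Many methods of nonlinear dimensionality reduction infer a full table of distances from its short entries. Two classical ways of doing so are to compute shortest paths in a neighborhood graph, and to spread a Euclidean configuration as far as the edge lengths permit. The second is Maximum Variance Unfolding [WS06].

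Paprotny and Garcke [PG12] found that these are the same optimization problem over two different cones. MVU maximizes the mean squared distance over the Euclidean distance matrices. Over the larger cone of all squared metrics, the maximizer is the matrix of squared graph distances. They therefore regard MVU as a regularized shortest path problem.

Now a matrix is a squared metric precisely when every three of its indices can be realized in Euclidean space. Replacing three by $k$ gives a hierarchy of convex programs, which starts with shortest paths and ends with MVU. This raises the question of how much of the regularization is already achieved by four points, or by five.

We shall answer it on the graphs for which the two ends of the hierarchy are furthest apart. On expanders of logarithmic girth, the optimal values at the levels $k=3,4,5,6,\dots$ have the orders
$$(\log N)^2,\quad(\log N)^{1.584\ldots},\quad(\log N)^{1.415\ldots},\quad(\log N)^{1.321\ldots},\quad\dots,$$
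whereas the value of MVU is bounded.

The lower bound rests on a sharp inequality for trees: on any $k$ points of a tree, the $p_k$-th power of the distance is a squared Euclidean distance. The upper bound comes from a rounding theorem which applies to every matrix of level $k$. It also determines the worst Euclidean distortion of the $\alpha$-th powers of the corresponding metrics for $\alpha<1/p_k$. For $\alpha=1$ we improve the lower bound, but do not obtain a matching upper bound for arbitrary spaces.

### 1.1 Related Work

The later theory of MVU, such as [AP13, AJP20], concerns convergence on sampled manifolds. We have not found the intermediate programs considered there.

The closest work is on local versus global properties of metric spaces, begun by Arora et al. [ALN+12]. Charikar, Makarychev and Makarychev [CMM10] obtain spaces in which every $k$ points are Euclidean, but whose Euclidean distortion is at least of order
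$$\sqrt{\log N/(\log k+\log\log N)}.$$
For $k=4$, order $\sqrt{\log N}$ follows by applying to an expander Blumenthal's theorem that square roots of four-point metrics are Euclidean [Blu53]; see also [DM90]. For fixed $k$, the best upper bound we know is Bourgain's $O(\log N)$ [Bou85], which holds for all metrics and is attained by expanders [LLR95]. As in [CMM10], we transfer a bounded kernel from a tree to an expander of large girth. Our gain comes from a kernel whose squared distances grow faster than linearly.

In the language of negative type, Doust and Weston [DW08] computed the exponent $p_k$ for the star on $k$ vertices. They, and Li and Weston [LW10], gave weaker lower bounds for general trees. Theorem 1 shows that the star is extremal, also among subsets of arbitrarily large weighted trees.

The rounding theorem adapts several known ideas. The duality between maps into Hilbert space and reversible Markov chains is due to Ball [Bal92], and such chains were applied to girth in [LMN02]. Doubling the time of a chain by a quadratic inequality appears in Ohta's work on nonnegative curvature [Oht09]. Independent walks from a common root are used to analyze local relaxations in [OS19, HST20]. The entropy estimate in Lemma 4 follows [KV83, BDKY15], and the summation over scales in Theorem 5 is Assouad's [Ass83].

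## 2 Locally Euclidean Formulations of Maximum Variance Unfolding

### 2.1 Preliminaries

We follow the notation of [PG12]. In particular, the entries $d_{ij}$ of a distance matrix $D$ are *squared* distances, and points may coincide. The cone of Euclidean distance matrices of order $N$ is $\mathbb{EDM}^N$, and that of all squared pseudometrics is $\mathbb{DM}^N$. Inequalities between matrices and the powers $D^{\circ\alpha}$ are taken entrywise, and $\langle A,B\rangle:=\sum_{i,j}a_{ij}b_{ij}$. Logarithms without a base are natural.

We shall use three standard facts.

1. A symmetric matrix $D$ with zero diagonal is in $\mathbb{EDM}^N$ if and only if $\mu^TD\mu\le0$ whenever $\sum_i\mu_i=0$ [Sch35].
2. For any Euclidean configuration $(z_i)$, the matrices $(\langle z_i,z_j\rangle^n)$, $n=0,1,\dots$, and $(e^{-|z_i-z_j|^2})$ are positive semidefinite.
3. *(Minimax.)* Consider finitely many continuous convex functions on a compact convex set. If each of their convex combinations is nonpositive somewhere, then they are all nonpositive at a common point.

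**Definition 1** *For a symmetric nonnegative matrix $M$ with zero diagonal, let $\Gamma(M)$ be the infimum of all $\gamma\ge1$ such that $\tilde D\le M\le\gamma\tilde D$ for some $\tilde D\in\mathbb{EDM}^N$.*

For $D\in\mathbb{DM}^N$, the number $\Gamma(D)$ is the square of the Euclidean distortion of the underlying space.

### 2.2 The Hierarchy

**Definition 2** *For $3\le k\le N$, let $\mathbb{EDM}^N_k$ be the set of symmetric matrices of order $N$ whose principal submatrices of order $k$ are all Euclidean distance matrices. For a connected graph $G$ on $N$ vertices with edge set $E$ and squared edge lengths $d^w_{ij}$, put*
$$v_k(G):=\max\Big\{N^{-2}\langle\mathbf 1\mathbf 1^T,D\rangle\ \Big|\ D\in\mathbb{EDM}^N_k,\ \ d_{ij}\le d^w_{ij}\text{ for }\{i,j\}\in E\Big\}.\tag{2.1}$$
*We write $v(G):=v_N(G)$ for the value of MVU.*

These sets are closed convex cones, and
$$\mathbb{DM}^N=\mathbb{EDM}^N_3\supseteq\mathbb{EDM}^N_4\supseteq\dots\supseteq\mathbb{EDM}^N_N=\mathbb{EDM}^N.$$

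**Remark 1** *By [PG12, Corollary 1], the optimizer for $k=3$ is the matrix $D^G$ of squared graph distances. By [PG12, Theorem 2], an optimizer at any level is a best feasible $l^1$-approximation to $D^G$.*

From now on $k\ge3$ is fixed and $p:=p_k$. Thus $1<p\le2$ and
$$2^{p-1}=1+\frac1{k-2}.\tag{2.2}$$

## 3 Trees and Graphs of Large Girth

### 3.1 Trees

Let $\rho$ be the (unsquared) path metric of a finite tree with positive edge lengths, and let $\delta_x$ be the indicator of the vertex $x$. For real functions $\mu,\nu$ on the vertices with sum zero, put
$$Q(\mu,\nu):=-\frac12\sum_{x,y}\mu(x)\nu(y)\rho(x,y)^p.$$

**Lemma 1** *Let $\mu$ have sum zero and be supported on at most $s\ge2$ vertices. Then*
$$\mu=\sum_{i=1}^nc_i(\delta_{y_i}-\delta_{x_i})$$
*with $n\le s-1$, $c_i>0$ and $x_i,y_i$ in the support of $\mu$, in such a way that*
$$Q(\mu,\mu)\ge\Big(1-\frac{s-2}{k-2}\Big)\sum_{i=1}^nc_i^2\rho(x_i,y_i)^p.\tag{3.1}$$

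*Proof.* Transport the negative part of $\mu$ to its positive part at minimal $\rho$-cost. A basic optimal solution of this linear program has at most $s-1$ positive entries, which gives the representation. No two of the paths $x_i\to y_i$ traverse an edge in opposite directions, since exchanging their destinations would lower the cost.

We first note that
$$(\ell+\ell')^p-\ell^p-\ell'^p\le(2^p-2)(\ell\ell')^{p/2}\qquad(\ell,\ell'>0).\tag{3.2}$$
By homogeneity and symmetry, take $\ell=e^t$ and $\ell'=e^{-t}$ with $t\ge0$. Equality holds at $t=0$. With $u=\ell/(\ell+\ell')$, the derivative of the left side in $t$ is
$$p(\ell+\ell')^p\big[(2u-1)-(u^p-(1-u)^p)\big].$$
This is nonpositive, because $u^p-(1-u)^p$ is concave on $[\frac12,1]$ and agrees with $2u-1$ at both endpoints.

Now consider two of the paths, $x\to y$ and $x'\to y'$, of lengths $\ell$ and $\ell'$. For $\xi=\delta_y-\delta_x$ and $\xi'=\delta_{y'}-\delta_{x'}$ we have
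$$2Q(\xi,\xi')=\rho(x,y')^p+\rho(x',y)^p-\rho(x,x')^p-\rho(y,y')^p.$$
For $a,b\in[0,\ell]$, $a',b'\in[0,\ell']$ and $h\ge0$, define
$$\begin{aligned}\Phi_h&:=(a+b'+h)^p+(a'+b+h)^p-(a+a'+h)^p-(b+b'+h)^p\\&=-\int_a^b\!\!\int_{a'}^{b'}p(p-1)(t+t'+h)^{p-2}\,dt'\,dt.\end{aligned}$$
The integrand is nonnegative and nonincreasing in $h$. Enlarging the domain to $[0,\ell]\times[0,\ell']$ and setting $h=0$ shows that $|\Phi_h|$ is at most the left side of (3.2).

There are two cases.

- The paths share no edge. Let $u,u'$ be their mutually closest vertices and $h=\rho(u,u')$. Let $a,b$ be the distances of $x,y$ from $u$, and $a',b'$ those of $x',y'$ from $u'$. Then $2Q(\xi,\xi')=\Phi_h$.
- The paths intersect in a segment of length $h>0$, which both traverse from $u$ to $u'$. Let $a,a'$ be the distances of $x,x'$ from $u$, and $b,b'$ those of $y,y'$ from $u'$. Then
$$2Q(\xi,\xi')=(a+b'+h)^p+(a'+b+h)^p-(a+a')^p-(b+b')^p\ge\Phi_0.$$

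In both cases, (2.2) and (3.2) give $Q(\xi,\xi')\ge-(\ell\ell')^{p/2}/(k-2)$. Also $Q(\xi,\xi)=\ell^p$. With $\zeta_i=c_i\rho(x_i,y_i)^{p/2}>0$, we conclude that
$$Q(\mu,\mu)\ge\sum_i\zeta_i^2-\frac1{k-2}\sum_{i\ne j}\zeta_i\zeta_j\ge\Big(1-\frac{n-1}{k-2}\Big)\sum_i\zeta_i^2.\qquad\square$$

**Theorem 1** *For any $k$ vertices of a weighted tree, the matrix $(\rho(x,y)^{p_k})$ is a Euclidean distance matrix. No larger exponent has this property.*

*Proof.* Apply Lemma 1 with $s=k$, together with Fact 1. For sharpness, observe that any $m$ Euclidean vectors satisfy
$$\sum_{i\ne j}|z_i-z_j|^2=2m\sum_i|z_i|^2-2\Big|\sum_iz_i\Big|^2\le2m\sum_i|z_i|^2.\tag{3.3}$$
For the star with $m=k-1$ unit edges and an exponent $q$, this forces $2^q\le2m/(m-1)=2^{p_k}$. $\square$

### 3.2 Graphs of Large Girth

A graph of large girth resembles a tree only up to a certain distance. We therefore need a version of Theorem 1 which is insensitive to longer distances, and we cannot afford to lower the exponent. The room for this comes from the positive factor in (3.1) for $s<k$.

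Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$. Put
$$\kappa_\tau(t):=e^{-t^p}\chi(t-\tau).$$

**Lemma 2** *There is $\tau\ge1$, depending only on $k$, such that $(\kappa_\tau(\rho(x,y)))_{x,y\in S}$ is positive semidefinite for every set $S$ of at most $k$ vertices of a weighted tree.*

*Proof.* For a real function $\mu$ on a set $S$ of vertices, let $\|\mu\|$ be the supremum of $\sum_x\mu(x)\phi(x)$ over all $1$-Lipschitz functions $\phi:S\to[-1,1]$.

*Step 1: a single cluster.* For every $R\ge1$ there is $c(R)>0$, depending only on $R$ and $k$, such that
$$\sum_{x,y\in S}\mu(x)\mu(y)e^{-\rho(x,y)^p}\ge c(R)\|\mu\|^2\tag{3.4}$$
whenever $|S|\le k-1$ and $\operatorname{diam}S\le R$.

To see this, fix $o\in S$. By Theorem 1, write $\rho(x,y)^p=|z_x-z_y|^2$ with $z_o=0$. Put $\nu(x)=\mu(x)e^{-\rho(x,o)^p}$ and $\sigma=\sum_x\nu(x)$. Expand $e^{2\langle z_x,z_y\rangle}$ in its power series. By Fact 2, the left side of (3.4) is at least
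$$\sigma^2+2\Big|\sum_x\nu(x)z_x\Big|^2=\sigma^2+2Q(\nu-\sigma\delta_o,\nu-\sigma\delta_o).$$
Apply Lemma 1 to $\nu-\sigma\delta_o$ with $s=k-1$, and write $\ell_i=\rho(x_i,y_i)\le R$. By the Cauchy–Schwarz inequality, the last expression is at least
$$\sigma^2+k^{-2}R^{p-2}\Big(\sum_ic_i\ell_i\Big)^2.$$
On the other hand, let $\phi$ be as in the definition of $\|\mu\|$. The function $\psi=\phi\,e^{\rho(\cdot,o)^p}$ has supremum norm and Lipschitz constant at most $M=e^{R^p}(1+pR^{p-1})$. Hence
$$\sum_x\mu(x)\phi(x)=\sum_x\nu(x)\psi(x)\le M\Big(|\sigma|+\sum_ic_i\ell_i\Big),$$
and (3.4) follows.

*Step 2: two distant clusters.* For $R'\ge1$, let $\eta(R')$ be the supremum of $|\kappa_\tau|$, $|\kappa_\tau'|$ and $|\kappa_\tau''|$ over $[R',\infty)$ and over all $\tau\ge1$. Then $\eta(R')\to0$ as $R'\to\infty$.

Suppose that $S$ and $S'$ have diameters at most $R$ and mutual distance at least $R'>2R$. The subtrees they span are disjoint. Thus $\rho(x,y)=\rho(x,u)+\rho(u,y)$ for some vertex $u$ and all $x\in S$, $y\in S'$.

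Let $\mu,\mu'$ be functions on $S,S'$. For $t\ge\min_{x\in S}\rho(x,u)$, both
$$t\mapsto\sum_y\mu'(y)\kappa_\tau(t+\rho(u,y))$$
and its derivative are bounded in absolute value by $\eta(R')\|\mu'\|$. Therefore
$$\Big|\sum_{x\in S,\,y\in S'}\mu(x)\mu'(y)\kappa_\tau(\rho(x,y))\Big|\le\eta(R')\|\mu\|\|\mu'\|.\tag{3.5}$$

*Step 3: choice of a scale.* Let $R_0=1$, choose successively $R_{j+1}>2R_j$ with $k\eta(R_{j+1})\le c(R_j)$, and put $\tau=R_{k^2}$.

Given at most $k$ vertices, one of the intervals $(R_j,R_{j+1}]$, $0\le j<k^2$, contains none of their distances. For this $j$, the relation $\rho(x,y)\le R_j$ is an equivalence relation on the given vertices. Within each class, $\kappa_\tau(\rho)=e^{-\rho^p}$.

If there is only one class, the claim follows from Theorem 1 and Fact 2. Otherwise every class has at most $k-1$ elements. Let $\mu_1,\mu_2,\dots$ be the restrictions of $\mu$ to the classes. By (3.4) and (3.5), the quadratic form at $\mu$ is at least
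$$c(R_j)\sum_l\|\mu_l\|^2-\eta(R_{j+1})\Big(\sum_l\|\mu_l\|\Big)^2\ge0.\qquad\square$$

**Theorem 2** *There is $c_k\in(0,\frac1{30}]$ with the following property. If $G$ is a connected graph with unit edge lengths and girth at least $g\ge1/c_k$, then some matrix $D$ feasible for (2.1) satisfies*
$$d_{ij}\ge\tfrac12\min\{\operatorname{dist}_G(i,j),\,c_kg\}^{p_k}\qquad\text{for all }i,j.$$

*Proof.* Take $\tau$ from Lemma 2. Put $c_k=1/(5k(\tau+1))$ and $\lambda=c_kg\ge1$, and define
$$K_{ij}:=\kappa_\tau(\operatorname{dist}_G(i,j)/\lambda),\qquad d_{ij}:=\lambda^p(1-K_{ij}).$$
On edges, $d_{ij}=\lambda^p(1-e^{-\lambda^{-p}})\le1$. The asserted lower bound follows from $1-\kappa_\tau(t)\ge1-e^{-t^p}\ge\frac12\min\{t,1\}^p$.

It remains to show that $D\in\mathbb{EDM}^N_k$. Given $k$ vertices, join two of them if their distance is less than $(\tau+1)\lambda$. The corresponding submatrix of $K$ is block diagonal, with one block for each component.

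Each component lies in a ball of radius $k(\tau+1)\lambda=g/5$. A shortest path tree of this ball preserves all distances between its vertices, since a shortcut would create a cycle of length at most $4g/5$. By Lemma 2, applied to this tree with edge lengths $1/\lambda$, each block is positive semidefinite.

The submatrix is thus the Gram matrix of unit vectors $u_i$, and $d_{ij}=\frac12\lambda^p|u_i-u_j|^2$ on the given vertices. $\square$

## 4 Rounding to a Euclidean Distance Matrix

Throughout this section, $D\in\mathbb{EDM}^N_k$ is arbitrary.

Let $W$ be a symmetric nonnegative matrix whose entries sum to one, and put $\pi=W\mathbf 1$. It determines a stationary reversible Markov chain $(X_t)$ on $\{i\mid\pi_i>0\}$ with transition probabilities $P_{ij}=w_{ij}/\pi_i$. We write
$$F(t):=\mathbb E\,d_{X_0X_t},$$
so that $F(1)=\langle W,D\rangle$.

**Lemma 3** *We have $F(2t)\le2^pF(t)$. In particular, $F(t)\le t^pF(1)$ when $t$ is a power of two.*

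*Proof.* Given $X_0$, draw $m=k-1$ independent copies $Y_1,\dots,Y_m$ of $X_t$. Realize these points and $X_0$ in Euclidean space, with $X_0$ at the origin, and apply (3.3). By reversibility, $(Y_i,Y_j)$ has the law of $(X_0,X_{2t})$ for $i\ne j$. Taking expectations gives $m(m-1)F(2t)\le2m^2F(t)$. $\square$

We first separate distant points while allowing an additive error for nearby ones. The error will then be removed by repeated halving.

**Lemma 4** *Let $r>0$, let $t$ be a power of two in $[624\log N,\,1248\log N]$, and put $A=416^2t^p/r$. There are unit vectors $f_1,\dots,f_N$ such that*
$$|f_i-f_j|^2\le Ad_{ij}+\tfrac1{25}\ \text{ for all }i,j,\qquad|f_i-f_j|^2\ge1\ \text{ if }d_{ij}\ge r.$$

*Proof.* The distance matrices $\tilde D$ of configurations of unit vectors form a compact convex set. Let $U,V$ be symmetric nonnegative matrices whose entry sums satisfy $|U|+|V|=1$, with $V$ supported on the pairs with $d_{ij}\ge r$. By Fact 3, it suffices to find a member of this set with
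$$\langle U,\tilde D\rangle-\langle V,\tilde D\rangle\le A\langle U,D\rangle+\tfrac1{25}|U|-|V|.\tag{4.1}$$
If the right side is nonnegative, take $\tilde D=0$. Otherwise $|V|>\frac1{26}$ and $\langle U,D\rangle\le1/A$. In that case, consider the chain given by
$$W=\tfrac12U+\operatorname{diag}\big(\tfrac12U\mathbf 1+V\mathbf 1\big).$$
It satisfies $\pi=U\mathbf 1+V\mathbf 1$, $P_{ii}\ge\frac12$ and $F(1)\le1/A$. Let $\tilde D$ be the distance matrix of the unit vectors
$$f_i:=\sqrt{P^t(i,\cdot)}.$$
Indices with $\pi_i=0$ do not enter (4.1) and receive arbitrary unit vectors.

To estimate $\langle U,\tilde D\rangle$, consider the entropy increments
$$h_s:=H(X_{s+1}\mid X_0)-H(X_s\mid X_0)=I(X_1;X_{s+1}\mid X_0).$$
They are nonincreasing by the data processing inequality, and their sum is at most $\log N$. Thus $h_t\le(\log N)/t$.

Moreover, $h_t$ is the expected relative entropy of $P^t(X_1,\cdot)$ with respect to $P^{t+1}(X_0,\cdot)$. Relative entropy dominates the squared Euclidean distance between the square roots of two distributions. With $f_i^+=\sqrt{P^{t+1}(i,\cdot)}$, we obtain $\mathbb E|f_{X_1}-f^+_{X_0}|^2\le h_t$. Since $P_{ii}\ge\frac12$, this also gives $\mathbb E|f_{X_0}-f^+_{X_0}|^2\le2h_t$. Consequently,
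$$\langle U,\tilde D\rangle=2\,\mathbb E|f_{X_0}-f_{X_1}|^2\le12h_t\le\tfrac1{52}.\tag{4.2}$$

To estimate $\langle V,\tilde D\rangle$, let $\epsilon_i$ be the mass of $P^t(i,\cdot)$ outside the ball $B_i=\{l\mid d_{il}<r/4\}$. By Markov's inequality and Lemma 3,
$$\sum_i\pi_i\epsilon_i\le4F(t)/r\le4/416^2.$$
If $d_{ij}\ge r$, then $B_i$ and $B_j$ are disjoint, so that $\langle f_i,f_j\rangle\le\sqrt{\epsilon_i}+\sqrt{\epsilon_j}$. Hence
$$\langle V,\tilde D\rangle\ge2|V|-4\sum_i\pi_i\sqrt{\epsilon_i}\ge2|V|-\tfrac1{52}.\tag{4.3}$$
By (4.2) and (4.3), the left side of (4.1) is at most $\frac1{26}-2|V|\le-|V|$. This proves (4.1). $\square$

**Lemma 5** *Let $A,c\ge0$, and let a Euclidean configuration satisfy $|f_i-f_j|^2\le Ad_{ij}+c$ for all $i,j$. Then there is a configuration $f'$ in the same space with*
$$|f'_i-f'_j|^2\le2^{p-1}Ad_{ij}+\frac c2,\qquad|f'_i-f_i|^2\le\frac c8\qquad\text{for all }i,j.$$

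*Proof.* We seek each $f_i'$ in the convex hull of $f_1,\dots,f_N$. By Fact 3, it suffices to achieve
$$\sum_{i\ne j}w_{ij}|f_i'-f_j'|^2+4\sum_iw_{ii}|f_i'-f_i|^2\le2^{p-1}A\langle W,D\rangle+\frac c2\tag{4.4}$$
for any given symmetric nonnegative $W$ whose entries sum to one.

Put $\bar f_i=\sum_jP_{ij}f_j$, or $\bar f_i=f_i$ if $\pi_i=0$, and let $f'=(f+\bar f)/2$. Then
$$|f_i'-f_j'|^2\le\tfrac12|\bar f_i-f_j|^2+\tfrac12|f_i-\bar f_j|^2,\qquad4|f_i'-f_i|^2=|\bar f_i-f_i|^2.$$
The left side of (4.4) is therefore at most
$$\sum_{i,j}w_{ij}|\bar f_i-f_j|^2=\tfrac12\,\mathbb E|f_{X_0}-f_{X_2}|^2\le\tfrac12\big(AF(2)+c\big).$$
The equality holds because, given $X_1=i$, the vectors $f_{X_0}$ and $f_{X_2}$ are independent and identically distributed with mean $\bar f_i$. Lemma 3 now gives (4.4). $\square$

**Theorem 3** *There is an absolute constant $C_0$ with the following property. For every $D\in\mathbb{EDM}^N_k$ and every $r>0$, there is $D^{(r)}\in\mathbb{EDM}^N$ such that $d^{(r)}_{ij}\ge1$ whenever $d_{ij}\ge r$, and*
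$$d^{(r)}_{ij}\le C_0\min\big\{1,\ (d_{ij}/r)^{1/p_k}\log N\big\}\qquad\text{for all }i,j.\tag{4.5}$$

*Proof.* Start with the configuration $f^0$ of Lemma 4 and apply Lemma 5 repeatedly. This yields configurations $f^n$ with
$$|f^n_i-f^n_j|^2\le2^{n(p-1)}Ad_{ij}+\frac{2^{-n}}{25},\qquad|f_i^{n+1}-f_i^n|^2\le\frac{2^{-n}}{200}.$$
They converge to a configuration $f$ with $|f_i-f_i^n|\le\frac14\,2^{-n/2}$.

Taking $n=0$ shows that $|f_i-f_j|\le\frac52$ for all pairs, and that $|f_i-f_j|\ge\frac12$ if $d_{ij}\ge r$. For every $n\ge0$ we also have
$$|f_i-f_j|^2\le2|f_i^n-f_j^n|^2+\tfrac12\,2^{-n}\le2^{-n}\big(2\cdot2^{np}Ad_{ij}+1\big).$$
If $0<Ad_{ij}\le1$, choose $n$ so that $(Ad_{ij})^{1/p}\le2^{-n}\le2(Ad_{ij})^{1/p}$. If $d_{ij}=0$, let $n\to\infty$. Together with the bound $\frac52$, this gives
$$|f_i-f_j|^2\le7\min\{1,(Ad_{ij})^{1/p}\}$$
for all pairs. Since $A^{1/p}\le416^2\cdot1248\,r^{-1/p}\log N$, the distance matrix of $2f$ has the required properties. $\square$

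## 5 Asymptotic Results

We shall use the following graphs of Lubotzky, Phillips and Sarnak [LPS88]. For each prime $q\equiv1\pmod{20}$, there is a connected $6$-regular graph $G_q$ on $q(q^2-1)/2$ vertices, with girth at least $2\log_5q$ and second largest adjacency eigenvalue at most $2\sqrt5$. We give its edges unit length.

**Theorem 4 (Asymptotic behavior of the hierarchy)** *Let $k\ge3$.*

1. *There is an absolute constant $C$ such that every connected graph on $N\ge k$ vertices, with all $d^w_{ij}\ge1$, satisfies*
$$v(G)\le v_k(G)\le C\big(v(G)\log N\big)^{p_k}.$$
2. *The graphs $G_q$ satisfy $v(G_q)\le4$. As their number $N$ of vertices tends to infinity,*
$$v_k(G_q)=\Theta_k\big((\log N)^{p_k}\big).$$

*Proof.* 1. Abbreviate the two values by $v$ and $v_k$. The first inequality follows from the inclusion of the cones. A regular simplex with unit edges is feasible for MVU, so $v\ge\frac12$ and $v\le2v^p$. For the second inequality, we may therefore assume $v_k>32v$.

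Let $D$ be optimal for (2.1) and fix $i$. By the triangle inequality, the numbers $x_j=\sqrt{d_{ij}}$ form a one-dimensional configuration feasible for MVU. Their variance, for uniformly random $j$, is thus at most $v/2\le v_k/64$. Since $d_{jl}\le2x_j^2+2x_l^2$, their second moment is at least $v_k/4$. Their mean is therefore at least $\sqrt{15v_k}/8$. By Chebyshev's inequality, at least half of them are at least $\sqrt{v_k}/4$.

Hence at least half of all pairs satisfy $d_{ij}\ge r:=v_k/16$. On edges we have $d_{ij}^{1/p}\le(d^w_{ij})^{1/p}\le d^w_{ij}$. By Theorem 3, the matrix
$$\frac{r^{1/p}}{C_0\log N}\,D^{(r)}$$
is feasible for MVU. It shows that $v\ge r^{1/p}/(2C_0\log N)$, that is, $v_k\le16(2C_0v\log N)^p$.

2. Apply the spectral gap to each coordinate of a Euclidean configuration on $G_q$. The mean squared distance over all pairs is then at most $(1-2\sqrt5/6)^{-1}<4$ times the mean over the edges. Thus $v(G_q)\le4$, and the upper bound follows from part 1.

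For the lower bound, let $q$ be large and apply Theorem 2 with $g=2\log_5q\ge\frac23\log_5N$. A ball of radius $c_kg$ contains at most $6^{c_kg+1}\le6q\le N/2$ vertices. The resulting feasible matrix therefore satisfies
$$d_{ij}\ge\tfrac12(c_kg)^p\quad\text{for at least half of all pairs}.\tag{5.1}$$
Hence $v_k(G_q)\ge(c_kg)^p/4$. $\square$

The same exponent governs the comparison of individual entries.

**Theorem 5** *Fix $k\ge3$ and $0<\alpha\le1$. As $N\to\infty$,*
$$\sup_{D\in\mathbb{EDM}^N_k}\Gamma(D^{\circ\alpha})=\Omega_k\big((\log N)^{\alpha p_k}\big).$$
*If $\alpha<1/p_k$, then this supremum is $\Theta_{k,\alpha}\big((\log N)^{\alpha p_k}\big)$.*

*Proof.* Take the matrix $D$ in (5.1), and suppose that $\tilde D\le D^{\circ\alpha}\le\gamma\tilde D$ with $\tilde D$ Euclidean. Then $\tilde D$ is feasible for MVU on $G_q$, so its mean entry is at most $4$. The mean entry of $D^{\circ\alpha}$ is at least $(c_kg)^{\alpha p}/4$. Hence $\gamma\ge(c_kg)^{\alpha p}/16$.

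For every large $N$, the prime number theorem for arithmetic progressions provides an admissible $q\in[N^{1/4},N^{1/3}]$. Repeating points extends this example to order $N$, which proves the lower bound.

Now let $\alpha<1/p$ and let $D\in\mathbb{EDM}^N_k$ be arbitrary. With the matrices of Theorem 3, put
$$\hat D:=\sum_{l\in\mathbb Z}2^{l\alpha}D^{(2^l)}.$$
If $d_{ij}=0$, then $\hat d_{ij}=0$ by (4.5). Otherwise, the term with $d_{ij}/2<2^l\le d_{ij}$ gives $\hat d_{ij}\ge(d_{ij}/2)^\alpha$. With $R=d_{ij}(\log N)^p$, the estimate (4.5) gives
$$\hat d_{ij}\le C_0\sum_{2^l\le R}2^{l\alpha}+C_0R^{1/p}\sum_{2^l>R}2^{l(\alpha-1/p)}=O_{k,\alpha}(R^\alpha).$$
The series therefore converges, and $\hat D\in\mathbb{EDM}^N$ because this cone is closed and convex. Rescaling $\hat D$ proves the upper bound. $\square$

For $\alpha=1$ and $k=4$, Theorem 5 gives $N$-point spaces in which every four points are Euclidean, but whose Euclidean distortion is at least a constant times
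$$(\log N)^{\frac12\log_23}=(\log N)^{0.792\ldots}.$$
For every fixed $k$ the exponent $p_k/2$ exceeds $\frac12$. Thus no fixed number of points in the local hypothesis guarantees distortion $O(\sqrt{\log N})$.

## 6 Additional Observations

### 6.1 Consecutive Levels

Since $p_k$ is strictly decreasing, Theorem 4 shows that each additional point changes the optimal value by an unbounded factor.

**Corollary 1** *For every fixed $k\ge3$,*
$$v_k(G_q)/v_{k+1}(G_q)=\Theta_k\big((\log N)^{p_k-p_{k+1}}\big)\longrightarrow\infty.$$

### 6.2 Metrics as Squared Euclidean Distances

For $k\ge4$ we have $\frac12<1/p_k$, and $D^{\circ1/2}$ is the underlying metric itself. Theorem 5 therefore gives the following exact order.

**Corollary 2** *Fix $k\ge4$. Every $N$-point metric in which all $k$-point subsets are Euclidean agrees with a squared Euclidean distance up to a factor $O_k((\log N)^{p_k/2})$. This order is best possible.*

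Every finite $l^1$-metric is a squared Euclidean distance. The lower bound in Corollary 2 therefore also applies to embeddings into $l^1$.

## 7 Conclusion

The shortest path problem and MVU are joined by a hierarchy whose $k$-th level has its own exponent $p_k$. This exponent is dictated by the star on $k$ vertices. It gives the exact order of the optimal value on the expanders $G_q$, and the exact worst-case distortion of all powers below $1/p_k$ of the metrics of level $k$.One question is not settled here. For $\alpha\ge1/p_k$, we have proved only the lower bound in Theorem 5. In particular, for fixed $k\ge4$, the largest ordinary Euclidean distortion of an $N$-point space of level $k$ lies between the orders $(\log N)^{p_k/2}$ and $\log N$. We conjecture that the former is correct. Our argument does not reach it, because Lemma 5 loses a factor $2^{p_k-1}$ at every scale.
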